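\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vect}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\bW}{\bar{\mathcal{W}}}
\newcommand{\bM}{\bar{\mathcal{M}}}
\newcommand{\bw}{\bar w}
\newcommand{\bnu}{\bar\nu}
\newcommand{\uS}{\underline{S}}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short convergence proof for the primal-dual algorithm\\
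in contextual stochastic combinatorial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouvier, Prunet, Lecl\`ere and Parmentier train policies for contextual stochastic
combinatorial optimization by alternating minimization. For linear models, their
convergence theorem says that the identifiable parameters either escape to infinity,
or converge to a stationary point along a path of finite length, with an $\calO(1/t)$
rate on the values. This paper gives a short proof of the whole theorem, on both the
parameter side and the moment side. The gradient of the surrogate objective is
proportional to the next displacement of the moments. Together with the classical
\L ojasiewicz inequality, this makes a truncated potential monotone, and convergence,
finite length and the rate follow in a few lines. We invoke no abstract convergence
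or rate theorem, and one of the three original assumptions turns out to be unnecessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

In contextual stochastic combinatorial optimization, a decision $y$ is selected from
a large finite set $\calY(x)$ once a context $x$ has been revealed. Its cost
$c(x,y,\xi)$ also involves a noise $\xi$ that is revealed only afterwards. From past
observations $(x_1,\xi_1),\dots,(x_N,\xi_N)$, one wishes to learn a decision rule whose
average cost is small.

\paragraph{Policies and alternating minimization.}
\citet{BPLP} study rules that predict a linear objective from the context and then
solve a regularized linear problem over the distributions on $\calY(x)$. To train them,
they attach an auxiliary distribution to each observation, and tie it to the prediction
through a Fenchel--Young loss \citep{BMN}. The resulting surrogate is minimized
alternately in the distributions and in the parameters. Their main guarantee on this
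algorithm, Theorem~9 in Section~2.4 of their paper, describes its trajectories when the
prediction is linear in the parameters. This is the theorem that we prove again.

\paragraph{Related works.}
The original proof rewrites the algorithm as a Bregman proximal point method for a
function $f_\kappa$ on a polytope, and shows that $f_\kappa$ is analytic. It then
localizes the argument of \citet{ABS}, and takes the rate from \citet{FGP}.

The scheme is also an instance of the difference-of-convex algorithm of \citet{PL}, as
\citet{BPLP} observe. The duality formulas and the interlacing of values used below
belong to that theory. They also appear in the original paper, as does the Hessian
computation of our first step. Bounded trajectories of the difference-of-convex
algorithm are analyzed under \L ojasiewicz-type inequalities by \citet{LHP} and
\citet{Niu22}. Our identity~\eqref{eq:key} is the known reading of such iterations as
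mirror descent: see \citet{KKS} for expectation-maximization, \citet{FFS} for the
Bregman viewpoint, and \citet{Niu26} for the use of dual coordinates.

The closest general arguments are those of \citet{AMA}, \citet{SU} and \citet{BMMN}.
They apply the \L ojasiewicz inequality at the current iterate, and our one-step
bound~\eqref{eq:onestep} is theirs. It has the form of the condition of
\citet{Caristi}. These authors then choose an index at which the distance to an
accumulation point, plus a function of the value gap, is small. They show by induction
that the later iterates are trapped, and any rates come from a separate analysis of a
recurrence. We truncate the distance instead, which gives a quantity that is monotone
along the entire sequence. We have not seen this device in the literature. For the rate,
we only need the classical fact that a monotone summable sequence is $\calO(1/t)$,
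which \citet{DY} exploit for splitting methods.

\paragraph{Contributions and outline.}
Our contribution is a simpler proof, based on three choices.
\begin{enumerate}
\item We apply the \L ojasiewicz inequality in the parameter space, where the objective
is analytic by assumption. We measure lengths in the moment space, where each step is
a fixed multiple of the gradient of that objective.
\item We replace the trapping argument by a monotone truncated potential.
\item We read the rate off the finite length, because the steps dominate a power of the
value gaps.
\end{enumerate}
Section~\ref{sec:main} states the theorem and compares the proofs, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:background} lists the three
classical facts that we import. Appendix~\ref{app:proof} contains the complete proof,
which uses no result of \citet{BPLP}.

\paragraph{General notations.}
We write $[N]=\{1,\dots,N\}$, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean
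inner product and norm. The all-ones vector is $\mathbf 1$. The conjugate of a function
$H$ is $H^*(v)=\sup_u\{\ip{u}{v}-H(u)\}$. A sequence $(u^{(t)})$ has \emph{finite length}
if $\sum_t\|u^{(t+1)}-u^{(t)}\|<\infty$.

\section{Primal-dual algorithm and its convergence}\label{sec:main}

Section~\ref{sec:algo} recalls the algorithm, Section~\ref{sec:theorem} states its
convergence, and Section~\ref{sec:compare} explains what the new proof saves. The
definitions are those of \citet{BPLP}, in lighter notation.

\subsection{The surrogate problem and the alternating scheme}\label{sec:algo}

\paragraph{Data.}
For $i\in[N]$, let $\calY_i=\calY(x_i)\subset\R^{d_i}$ be finite and non-empty. Let $Y_i$
be the matrix whose columns are its elements, and let $V_i=\vect(\calY_i-\calY_i)$. The
costs form the vector $\gamma_i=(c(x_i,y,\xi_i))_{y\in\calY_i}$. The regularizer $\Omega_i$
is a proper lower-semicontinuous convex function on $\R^{\calY_i}$ whose domain is the
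probability simplex $\Delta_i$. The model predicts $\phi_i^\top w\in\R^{d_i}$ from a
parameter $w\in\R^n$, where $\phi_i\in\R^{n\times d_i}$. We set $A_i=\phi_iY_i$ and
$\Delta_\otimes=\prod_i\Delta_i$.

\paragraph{Algorithm.}
Given $\kappa>0$, the surrogate is defined on $\R^n\times\Delta_\otimes$ by
\[
\calS(w,q)=\frac1N\sum_{i=1}^N\Big[\ip{\gamma_i}{q_i}
+\kappa\Big(\Omega_i(q_i)+\Omega_i^*(A_i^\top w)-\ip{A_i^\top w}{q_i}\Big)\Big].
\]
From an arbitrary $w^{(0)}$, the algorithm iterates
\begin{equation}\label{eq:algo}
\begin{aligned}
q^{(t+1)}&\in\argmin_{q\in\Delta_\otimes}\calS(w^{(t)},q)&&\text{(decomposition)},\\
w^{(t+1)}&\in\argmin_{w\in\R^n}\calS(w,q^{(t+1)})&&\text{(coordination)}.
\end{aligned}
\end{equation}

\subsection{Convergence for a linear model}\label{sec:theorem}

\paragraph{Identifiable parameters and moments.}
Let $\bW=\sum_i\phi_iV_i$, and let $\Pi$ be the orthogonal projection onto $\bW$. This
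subspace is the direction of the affine hull of $\frac1N\sum_iA_i\Delta_i$. Define
\[
Bq=\frac1N\sum_{i=1}^N\Pi A_iq_i,\qquad \bM=B\Delta_\otimes,\qquad
F(\bw)=\frac1N\sum_{i=1}^N\Omega_i^*(A_i^\top\bw)\quad(\bw\in\bW).
\]
For functions and sets in $\bW$, all conjugates, derivatives, interiors and boundaries
are taken in $\bW$. The polytope $\bM$ is full-dimensional there, so $\bdry\bM$ is its
relative boundary. The two trajectories of interest are $\bw^{(t)}=\Pi w^{(t)}$ and
$\bnu^{(t)}=Bq^{(t)}$, with the convention $\bnu^{(0)}=\nabla F(\bw^{(0)})$.

\paragraph{The two objectives.}
For $\bw\in\bW$ and $\bnu\in\bM$, let
\begin{align*}
\uS(\bw)&=\min_{q\in\Delta_\otimes}\calS(\bw,q),\\
f_\kappa(\bnu)&=\min_{q\in\Delta_\otimes,\ Bq=\bnu}\
\frac1N\sum_{i=1}^N\big[\ip{\gamma_i}{q_i}+\kappa\Omega_i(q_i)\big]-\kappa F^*(\bnu).
\end{align*}
In the original paper, $\uS$ and $F^*$ are written $\underline{S_{\Delta,N}}$ and
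$\Omega_{\bM}$.

\begin{theorem}[\citealp{BPLP}]\label{thm:main}
For $i\in[N]$ and $\gamma\in\R^{\calY_i}$, let
$h_{i,\gamma}(\theta)=\Omega_i^*(Y_i^\top\theta-\gamma)$. Suppose that, for all $i$ and
$\gamma$:
\begin{itemize}
\item[$(A_1)$] the Hessian of $h_{i,\gamma}$ is, at every point, positive definite on $V_i$;
\item[$(A_3)$] $h_{i,\gamma}$ is real analytic on $\R^{d_i}$.
\end{itemize}
Then the iterations~\eqref{eq:algo} are well defined, and exactly one of the following
holds.
\begin{itemize}
\item \textbf{(C) Confined regime.} The sequences $(\bw^{(t)})$ and $(\bnu^{(t)})$ have
finite length. Their limits $\bw^*\in\bW$ and $\bnu^*\in\inte\bM$ satisfy
$\nabla\uS(\bw^*)=0$ and $\nabla f_\kappa(\bnu^*)=0$. The gaps
\[
\uS(\bw^{(t)})-\uS(\bw^*)\qquad\text{and}\qquad f_\kappa(\bnu^{(t)})-f_\kappa(\bnu^*)
\]
are $\calO(t^{-1/\beta})$ for some $\beta\in(0,1)$, and in particular $\calO(1/t)$.
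\item \textbf{(E) Escape regime.} We have $\|\bw^{(t)}\|\to\infty$ and
$\dist(\bnu^{(t)},\bdry\bM)\to0$.
\end{itemize}
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:proof}.

\begin{remark}
We have kept the original labels. The original statement also assumes $(A_2)$, that each
$\nabla\Omega_i^*$ is globally Lipschitz. We use neither $(A_2)$ nor the standing
assumption that $\Omega_i$ is of Legendre type on the affine hull of $\Delta_i$. The rate
in the original statement is $\calO(1/t)$. We claim no novelty for the exponent
$1/\beta$, since sharper exponent-dependent rates are known \citep{FGP} and are quoted
within the original proof.
\end{remark}

\begin{example}
Both regimes occur. Take $N=1$, $\calY_1=\{0,1\}$, $\phi_1=1$, $\gamma_1=(0,c)$, and the
negentropy as regularizer. Then~\eqref{eq:algo} reads $w^{(t+1)}=w^{(t)}-c/\kappa$, which
is confined if $c=0$ and escapes otherwise.
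\end{example}

\subsection{Comparison with the earlier proofs}\label{sec:compare}

Our proof shares one deep ingredient with the original one, namely the \L ojasiewicz
inequality. This is a pointwise statement about analytic functions and involves no
algorithm. Table~\ref{tab:compare} shows what becomes of the other ingredients. One could
also shorten the original proof by citing the general convergence and rate theorems of
\citet{BMMN}. The trapping induction and the analysis of the recurrence would then still
be present, inside the citation. Lemma~\ref{lem:generic} removes both.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.46\textwidth}p{0.44\textwidth}}
\toprule
\textbf{Original proof} & \textbf{This proof}\\
\midrule
Equivalence with a Bregman proximal point method & Not used\\[2pt]
Analyticity of $f_\kappa$, by analytic inversion & Not used\\[2pt]
Limiting subdifferentials and a local relative-error estimate
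 & The identity~\eqref{eq:key}\\[2pt]
Strong convexity of $F^*$, from $(A_2)$ & The local Taylor bound~\eqref{eq:descent}\\[2pt]
Two-step recursion, capture argument, and a separate case for finite termination
 & Monotonicity of the potential~\eqref{eq:potential}\\[2pt]
Rate theorem of \citet{FGP} & The one-line bound~\eqref{eq:rate}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\section{Conclusion and perspectives}\label{sec:conclusion}

The convergence of the exact primal-dual algorithm comes down to one identity and one
monotone quantity. The only estimates needed are local, which explains why a global
Lipschitz assumption can be dropped. Like the original theorem, ours does not say whether
the moments converge in the escape regime. It also leaves out sampled and inexact
updates, for which the identity holds only up to an error term.

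\appendix

\section{Background on conjugates and analytic functions}\label{app:background}

We use three classical facts about a function $H$ on a Euclidean space $E$. The original
proof uses all three as well.
\begin{itemize}
\item[(F1)] If $H$ is proper, convex and lower semicontinuous, then $H^{**}=H$
\citep[Theorem~12.2]{Roc}.
\item[(F2)] If $H:E\to\R$ is $C^2$ with positive definite Hessian everywhere, then
$\nabla H$ is a $C^1$ diffeomorphism from $E$ onto $\inte\dom H^*$, with inverse
$\nabla H^*$. This is \citet[Theorem~26.5]{Roc}, together with the $C^1$ inverse function
theorem.
\item[(F3)] If $H$ is real analytic near $u^*$, then there are $\beta\in(0,1)$ and $b>0$
such that $|H(u)-H(u^*)|^\beta\le b\|\nabla H(u)\|$ for all $u$ near $u^*$ \citep{Loj}.
\end{itemize}

\section{Proof of convergence}\label{app:proof}

Section~\ref{app:generic} proves an elementary lemma on sequences, and
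Section~\ref{app:main} applies it to the moments $\bnu^{(t)}$.

\subsection{A generic convergence lemma}\label{app:generic}

\begin{lemma}\label{lem:generic}
Let $u^*$ be an accumulation point of a sequence $(u^{(t)})$ in a Euclidean space, and set
$\delta_t=\|u^{(t+1)}-u^{(t)}\|$. Let $(r_t)$ be nonincreasing with limit $0$. Suppose
that, for some $a,b,\rho>0$ and $\beta\in(0,1)$,
\begin{equation}\label{eq:hyp}
\delta_t^2\le a\,(r_t-r_{t+1})\quad\text{and}\quad r_t^\beta\le b\,\delta_t
\qquad\text{whenever }\|u^{(t)}-u^*\|<\rho.
\end{equation}
Then $u^{(t)}\to u^*$ with finite length, and $r_t=\calO(t^{-1/\beta})$.
\end{lemma}

\begin{proof}
Set $e_t=\frac{ab}{1-\beta}\,r_t^{1-\beta}$, which is nonincreasing with limit $0$. The
weighted AM--GM inequality $r_t^\beta r_{t+1}^{1-\beta}\le\beta r_t+(1-\beta)r_{t+1}$ can
be rewritten as $ab\,(r_t-r_{t+1})\le r_t^\beta(e_t-e_{t+1})$. Combined
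with~\eqref{eq:hyp}, it gives $\delta_t^2\le\delta_t(e_t-e_{t+1})$. Since
$e_t\ge e_{t+1}$, we get
\begin{equation}\label{eq:onestep}
\delta_t\le e_t-e_{t+1}\qquad\text{whenever }\|u^{(t)}-u^*\|<\rho.
\end{equation}
Consider the potential
\begin{equation}\label{eq:potential}
P_t=\min\{\rho,\|u^{(t)}-u^*\|\}+e_t .
\end{equation}
We have $P_{t+1}\le P_t$ for \emph{every} $t$. Indeed, if $\|u^{(t)}-u^*\|\ge\rho$, neither
term can increase. Otherwise, the first term increases by at most $\delta_t$, and the
second decreases by at least $\delta_t$. As $P_t\to0$ along a subsequence, $P_t\to0$.
Hence $u^{(t)}\to u^*$.

The inequalities in~\eqref{eq:hyp} and~\eqref{eq:onestep} therefore hold for all large
$t$. Telescoping gives $\sum_t\delta_t<\infty$, and so $\sum_tr_t^\beta<\infty$. By
monotonicity,
\begin{equation}\label{eq:rate}
t\,r_t^\beta\le\sum_{s\ge0}r_s^\beta<\infty,
\end{equation}
which is the claimed rate.
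\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Replacing $(\gamma_i,\kappa)$ by $(\gamma_i/\kappa,1)$ divides $\calS$, $\uS$ and
$f_\kappa$ by $\kappa$, and changes neither the iterates nor the assumptions. We thus take
$\kappa=1$ and write $f=f_1$.

\paragraph{Step 1: Two convex potentials.}
Let $\Phi(q)=\frac1N\sum_i\big[\ip{\gamma_i}{q_i}+\Omega_i(q_i)\big]$, and define on $\bW$
\begin{equation}\label{eq:G}
G(\bw)=\max_{q\in\Delta_\otimes}\big\{\ip{\bw}{Bq}-\Phi(q)\big\}
=\frac1N\sum_{i=1}^Nh_{i,\gamma_i}(\phi_i^\top\bw).
\end{equation}
Then $G=p^*$, where $p(\bnu)=\inf\{\Phi(q):Bq=\bnu\}$. The function $p$ is proper and
convex, with domain $\bM$. Its sublevel sets are the images under $B$ of those of $\Phi$,
so they are compact. By (F1), $G^*=p$. Since $F$ is the function $G$ for zero costs, we
also have $\dom F^*=\bM$.

Because $\dom\Omega_i=\Delta_i$, we have $\Omega_i^*(s+c\mathbf 1)=\Omega_i^*(s)+c$ for
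$c\in\R$. Moreover, $Y_i^\top z\in\R\mathbf 1$ for $z\in V_i^\perp$, and $u\perp\bW$ if and
only if $\phi_i^\top u\in V_i^\perp$ for all $i$. These observations have two consequences.

First, $\calS(w,q)$ depends on $w$ only through $\bw=\Pi w$. Hence
\begin{equation}\label{eq:dc}
\calS(w,q)=\Phi(q)+F(\bw)-\ip{\bw}{Bq},\qquad \uS=F-G,\qquad f=G^*-F^*.
\end{equation}
Second, $\nabla h_{i,\gamma}$ is invariant under translations by $V_i^\perp$, so $V_i^\perp$
lies in the kernel of $\nabla^2h_{i,\gamma}$. By $(A_1)$, the quadratic form of this
Hessian is then positive outside $V_i^\perp$. A non-zero $u\in\bW$ has
$\phi_i^\top u\notin V_i^\perp$ for some $i$, so $\nabla^2F$ and $\nabla^2G$ are positive
definite on $\bW$.

By $(A_3)$, the functions $F$, $G$ and $\uS$ are analytic. By (F2), $\nabla F$ and
$\nabla G$ are $C^1$ diffeomorphisms from $\bW$ onto $\inte\bM$, with inverses $\nabla F^*$
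and $\nabla G^*$.

\paragraph{Step 2: One iteration.}
By~\eqref{eq:dc}, the decomposition step selects a maximizer $q^{(t+1)}$ in~\eqref{eq:G}
at $\bw^{(t)}$, and one exists by compactness. Thus $\bnu^{(t+1)}=Bq^{(t+1)}$ is a
subgradient of $G$ at $\bw^{(t)}$, that is,
$\bnu^{(t+1)}=\nabla G(\bw^{(t)})\in\inte\bM$. Also, $q^{(t+1)}$ minimizes $\Phi$ among the
$q$ with $Bq=\bnu^{(t+1)}$, so $\Phi(q^{(t+1)})=G^*(\bnu^{(t+1)})$. The coordination step
therefore minimizes
\[
m_t(\bw):=\calS(\bw,q^{(t+1)})=G^*(\bnu^{(t+1)})+F(\bw)-\ip{\bw}{\bnu^{(t+1)}}.
\]
On $\bW$, this function has the unique minimizer $\bw^{(t+1)}=\nabla F^*(\bnu^{(t+1)})$,
and its minimum is $f(\bnu^{(t+1)})$. The iterations are thus well defined, and
$\bnu^{(t)}=\nabla F(\bw^{(t)})$ for all $t\ge0$. It follows that
\begin{gather}
g_t:=\bnu^{(t)}-\bnu^{(t+1)}=\nabla\uS(\bw^{(t)})=\nabla m_t(\bw^{(t)}),\label{eq:key}\\
\uS(\bw^{(t+1)})\le m_t(\bw^{(t+1)})=f(\bnu^{(t+1)})\le m_t(\bw^{(t)})=\uS(\bw^{(t)}).
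\label{eq:chain}
\end{gather}

\paragraph{Step 3: The escape regime.}
Suppose that $(\bnu^{(t)})$ has no accumulation point in $\inte\bM$. As $\bM$ is compact,
$\dist(\bnu^{(t)},\bdry\bM)\to0$. The map $\nabla F$ would send an accumulation point of
$(\bw^{(t)})$ to an interior accumulation point of $(\bnu^{(t)})$. Hence
$\|\bw^{(t)}\|\to\infty$, and (E) holds.

\paragraph{Step 4: The confined regime.}
Otherwise, let $\bnu^*\in\inte\bM$ be an accumulation point of $(\bnu^{(t)})$. Set
$\bw^*=\nabla F^*(\bnu^*)$ and $r_t=\uS(\bw^{(t)})-\uS(\bw^*)$. By~\eqref{eq:chain}, $(r_t)$
is nonincreasing. By continuity, it tends to $0$ along a subsequence, so its limit is $0$.

Apply (F3) to $\uS$ at $\bw^*$, with constants $\beta$ and $b$. Choose a closed ball
$D\subset\inte\bM$, with center $\bnu^*$ and radius $\rho>0$, such that this inequality
holds on the compact set $U=\nabla F^*(D)$. Choose $L>\diam\bM$ that bounds the operator
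norm of $\nabla^2F$ at all points within distance $1$ of $U$.

Let $\bnu^{(t)}\in D$, so that $\bw^{(t)}\in U$. By~\eqref{eq:key}, inequality (F3) reads
$r_t^\beta\le b\|g_t\|$. Since $\|g_t\|\le\diam\bM<L$ and $\nabla^2m_t=\nabla^2F$, Taylor's
formula with~\eqref{eq:key} and~\eqref{eq:chain} gives
\begin{equation}\label{eq:descent}
\uS(\bw^{(t+1)})\le\min m_t\le m_t\big(\bw^{(t)}-g_t/L\big)
\le\uS(\bw^{(t)})-\frac{\|g_t\|^2}{2L}.
\end{equation}
As $\|g_t\|=\|\bnu^{(t+1)}-\bnu^{(t)}\|$, Lemma~\ref{lem:generic} applies to
$(\bnu^{(t)})$ with $a=2L$. Hence $\bnu^{(t)}\to\bnu^*$ with finite length, and
$r_t=\calO(t^{-1/\beta})$.

The map $\nabla F^*$ is $C^1$, hence Lipschitz on $D$, so $\bw^{(t)}\to\bw^*$ with finite
length as well. Passing to the limit in~\eqref{eq:key} gives $\nabla\uS(\bw^*)=0$, that is,
$\nabla G(\bw^*)=\nabla F(\bw^*)=\bnu^*$. Consequently,
\[
\nabla f(\bnu^*)=\nabla G^*(\bnu^*)-\nabla F^*(\bnu^*)=\bw^*-\bw^*=0.
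\]
Passing to the limit in~\eqref{eq:chain} gives $f(\bnu^*)=\uS(\bw^*)$,
and~\eqref{eq:chain} then yields $0\le f(\bnu^{(t+1)})-f(\bnu^*)\le r_t$. This proves (C).
Since (C) and (E) exclude each other, the proof is complete.\qed

\end{document}
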